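\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\hb}{\hat{\beta}}
\newcommand{\hd}{\hat{\delta}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\smax}{\sigma_{\max}}

\title{Exact Invariance of Linear Mixed Model Estimates\\
to the Candidate SNP in the Kinship Matrix}
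\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Aragam and Xing bound the relative change in the mixed model estimate
of a SNP effect when that SNP is added to the kinship matrix. Their theorem
assumes a spectral condition and a bound on the shift in the restricted
maximum likelihood (REML) estimate of the variance ratio. First, we prove in a
few lines that neither estimate changes at all, which gives their theorem
without either assumption. The proof uses one fact twice: the two kinship
matrices agree on vectors orthogonal to the SNP. Second, we show that the
bound is false if the variance ratio is instead fitted under the null model.
The same example refutes the perturbation lemma used in the original proof.
\end{abstract}

\section{Introduction}

In a genome-wide association study (GWAS), a linear mixed model (LMM) treats
the tested SNP as a fixed effect and represents the other SNPs through a
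kinship matrix. Rebuilding this matrix for every test is expensive, so the
tested SNP is often left in it \citep{listgarten2012,yang2014}. The main
theorem of \citet[Theorem~3.1]{wang2021} says that this shortcut changes the
estimated effect by a factor between $(1+\epsilon)^{-1}$ and $1+\epsilon$,
provided the REML estimate of the variance ratio moves by little enough. Their
argument combines the Sherman--Morrison formula, a spectral perturbation
lemma, and a conversion of the resulting bounds into a tolerance for the
variance ratio. We start from a prior question:
\emph{Can the candidate SNP move the REML estimate at all?}

\begin{table}[tp]
\centering
\small
\begin{tabular}{llll}
\hline
 & \textbf{Tools} & \textbf{Variance estimates} & \textbf{Effect estimates}\\
\hline
\citet{gianola2016} & inverse update & assumed equal & equal\\
\citet{wang2021} & inverse update, spectral bounds & assumed close & close\\
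This paper & orthogonality & proved equal & equal\\
\hline
\end{tabular}
\caption{Three comparisons of the fits with and without the candidate SNP in
the kinship matrix.}
\label{tab:compare}
\end{table}

It cannot, and so no perturbation analysis is needed.
Table~\ref{tab:compare} sets the resulting proof beside the two closest
arguments. There are two parts to the paper:
\begin{itemize}[leftmargin=*]
\item In \S\ref{sec:reml}, we show that the two fits give identical estimates
and deduce the theorem of \citeauthor{wang2021}. The proof, in
\S\ref{app:main}, starts from the definitions and invokes no outside result.
\item In \S\ref{sec:null}, we show that the theorem does not extend to
variance estimates fitted without the fixed effect, which can differ between
the two kinship matrices.
\end{itemize}

\section{Background}

We observe a trait $\by\in\R^n$ on $n\ge2$ individuals, a candidate SNP
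$\bx\in\R^n\setminus\{0\}$, and the remaining SNPs $\bZ\in\R^{n\times q}$.
Genotypes are usually coded in $\{0,1,2\}$, but any real coding is allowed.
The notation follows \citet{wang2021}.

\subsection{The mixed model}

Given a positive semidefinite kinship matrix $\bK$, the model is
\begin{equation}
\by\sim\N\bigl(\beta\bx,\ \sigma_u^2(\delta\bI+\bK)\bigr),
\label{eq:model}
\end{equation}
where $\sigma_u^2>0$ is the genetic variance and $\delta>0$ is the ratio of
the residual variance to $\sigma_u^2$.

REML is, by definition, maximum likelihood applied to the error contrasts,
the linear functions of $\by$ whose mean is zero for every $\beta$
\citep{patterson1971,harville1977}. Let the columns of
$\bA\in\R^{n\times(n-1)}$ be a basis of $\bx^\perp$. The restricted likelihood
of $(\sigma_u^2,\delta)$ is the likelihood of
\begin{equation}
\bA^T\by\sim\N\bigl(0,\ \sigma_u^2\,\bA^T(\delta\bI+\bK)\bA\bigr),
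\label{eq:reml}
\end{equation}
and $\hd(\bK)$ is the value of $\delta$ at its maximum. Another choice of
basis only multiplies the likelihood by a constant. If there are several
maximizers, $\hd$ is understood to be selected from them by a fixed measurable
rule. The effect is then estimated by generalized least squares:
\begin{equation}
\hb(\bK;s)=\frac{\bx^T(s\bI+\bK)^{-1}\by}{\bx^T(s\bI+\bK)^{-1}\bx}
\quad(s>0),
\qquad
\hb(\bK)=\hb\bigl(\bK;\hd(\bK)\bigr).
\label{eq:gls}
\end{equation}

\subsection{The kinship matrix}

The choices to be compared are $\bZ\bZ^T$ and $\bZ\bZ^T+\bx\bx^T$. For a
\emph{fixed} $s$, it is classical that they give the same value of
$\hb(\,\cdot\,;s)$. After whitening, this is a case of the condition of
\citet{rao1967} for ordinary and generalized least squares to agree.
\citet{gianola2016} derived it for GWAS from a formula for updating matrix
inverses, under the proviso that removing the marker leaves the variance
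components unaffected. It is also Lemma~S1.1 of \citet{wang2021}.

The principle that a likelihood based on contrasts sees the covariance only
through those contrasts is classical as well. It underlies the generalized
covariances of spatial statistics; see \citet{matheron1973} and
\citet{mccullagh2009}. We claim neither principle as new. Our contribution is
to observe that both follow here from one identity, and that together they
replace the whole proof of \citeauthor{wang2021} and strengthen its
conclusion.

\section{Sensitivity of the Estimated Fixed Effect}

\subsection{Variance Ratio Estimated by REML}
\label{sec:reml}

\begin{theorem}
\label{thm:main}
Let $\bK$ be positive semidefinite, let $c\ge0$, and put
$\bK'=\bK+c\,\bx\bx^T$. For every $\by$, the matrices $\bK$ and $\bK'$ give
the same restricted likelihood, and $\hb(\bK';s)=\hb(\bK;s)$ for all $s>0$.
Hence, whenever either REML estimate exists, so does the other, and
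\[
\hd(\bK')=\hd(\bK),\qquad \hb(\bK')=\hb(\bK).
\]
\end{theorem}

To state the theorem of \citeauthor{wang2021}, write $\smin(s)$ and $\smax(s)$
for the extreme singular values of $(s\bI+\bZ\bZ^T/n)^{-1}$, and set
\begin{equation}
d=\hd(\bZ\bZ^T),\quad
\Delta=\hd(\bZ\bZ^T+\bx\bx^T)-d,\quad
\gamma(\bZ)=\frac{(\smax(0)+d)(\smin(0)+d)}{\smax(0)-\smin(0)}.
\label{eq:gamma}
\end{equation}

\begin{corollary}[{\citealp[Theorem~3.1]{wang2021}}]
\label{cor:wang}
Let $\epsilon>0$. If $\smax(d)-(1+\epsilon)\smin(d)>0$ and
$\Delta<\gamma(\bZ)\epsilon$, then
\begin{equation}
\frac{1}{1+\epsilon}
<\frac{\hb(\bZ\bZ^T+\bx\bx^T)}{\hb(\bZ\bZ^T)}
<1+\epsilon.
\label{eq:ratio}
\end{equation}
\end{corollary}

\noindent
Indeed, Theorem~\ref{thm:main} with $\bK=\bZ\bZ^T$ and $c=1$ shows that the
ratio equals $1$, and neither hypothesis is used. Like the original statement,
\eqref{eq:ratio} presupposes a nonzero denominator. We check in
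\S\ref{app:remarks} that the denominator vanishes with probability zero.

Theorem~\ref{thm:main} has three further consequences, also verified in
\S\ref{app:remarks}:
\begin{itemize}[leftmargin=*]
\item Normalization is irrelevant. The effect estimates remain equal if each
kinship matrix is divided by $n$, or by its own number of SNPs.
\item The standardized coefficients defined in the appendix of
\citet{wang2021} are equal too, which gives their companion bound with
$(1+\epsilon)^{\pm2}$.
\item The usual Wald statistic, whose variance term is computed from the
fitted model, does change: it is divided by
$1+c\,\bx^T(\hd\bI+\bK)^{-1}\bx$. Equal effect estimates are therefore
compatible with the loss of power described by \citet{listgarten2012} and
\citet{yang2014}.
\end{itemize}

\subsection{Variance Ratio Estimated under the Null Model}
\label{sec:null}

A common approximation to REML in \eqref{eq:model} fits the variance components
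without the candidate fixed effect \citep[e.g.,][]{kang2010}. No fixed effect
then remains in \eqref{eq:model}, so one maximizes the likelihood of
$\by\sim\N(0,\sigma_u^2(\delta\bI+\bK))$. Call the resulting estimate
$\hd_0(\bK)$. Since \citet{wang2021} discuss $\Delta$ as a quantity that may
be nonzero, it is natural to ask whether their bound holds for $\hd_0$. It
does not.

\begin{prop}
\label{prop:null}
Let $\bx=(2,1)^T$ and $\by=(3,-1)^T$, and let $\bZ$ consist of $26$ columns
$(1,0)^T$ and one column $(0,1)^T$. If $\hd$ is replaced by $\hd_0$ in
\eqref{eq:gls} and \eqref{eq:gamma}, then $\Delta>0$ and both hypotheses of
Corollary~\ref{cor:wang} hold with $\epsilon=1$, but the ratio in
\eqref{eq:ratio} is $0$.
\end{prop}

\noindent
The example, worked out in \S\ref{app:null}, bears on the proof in two ways:
\begin{itemize}[leftmargin=*]
\item Corollary~\ref{cor:wang} is false for arbitrary plug-in values of the
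variance ratio. Any correct proof must use how $\hd$ is defined.
\item Lemma~S1.2 of \citet{wang2021} asserts, in particular, a positive lower
bound on $\hb(\bZ\bZ^T;s+\Delta)/\hb(\bZ\bZ^T;s)$ for all $s,\Delta>0$. In the
example, $\hb(\bZ\bZ^T;s)=(s-4)/(s+6)$ changes sign, so that lemma is false.
Its proof factors extreme weights out of a sum whose terms can have both
signs. Theorem~\ref{thm:main} shows that their theorem stands without it.
\end{itemize}

\section{Conclusion}

When a SNP is fitted as a fixed effect and the variance ratio is estimated by
REML in that model, adding the SNP to the kinship matrix changes neither
estimate. The bound of \citet{wang2021} therefore holds for every
$\epsilon>0$, with no spectral condition. The choice of kinship matrix still
matters for model-based standard errors, and for procedures that fit the
variance ratio under the null model.

\newpage
\setcounter{section}{0}
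\renewcommand{\thesection}{S\arabic{section}}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
For $s>0$, the matrices $\bV=s\bI+\bK$ and $\bV'=s\bI+\bK'=\bV+c\,\bx\bx^T$
are positive definite, and
\begin{equation}
\bV'\bw=\bV\bw\qquad\text{whenever }\bx^T\bw=0.
\tag{$*$}\label{eq:key}
\end{equation}

Apply \eqref{eq:key} to the columns of $\bA$. This gives
$\bA^T\bV'\bA=\bA^T\bV\bA$ for every $s$, so the two restricted likelihoods
\eqref{eq:reml} are the same function, and $\hd(\bK')=\hd(\bK)$.

Next let $b=\hb(\bK;s)$ and $\bw=\bV^{-1}(\by-b\bx)$. By \eqref{eq:gls},
$\bx^T\bw=0$, so \eqref{eq:key} gives $\by-b\bx=\bV'\bw$. Thus
\[
\bx^T(\bV')^{-1}(\by-b\bx)=\bx^T\bw=0,
\]
which says that $b=\hb(\bK';s)$. Taking $s=\hd(\bK)=\hd(\bK')$ yields
$\hb(\bK')=\hb(\bK)$.
\end{proof}

\section{Verification of the Remarks in \S\ref{sec:reml}}
\label{app:remarks}

\paragraph{The denominator.}
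Replacing $\by$ by $\by+t\bx$ leaves $\bA^T\by$, and hence $\hd(\bK)$,
unchanged. By \eqref{eq:gls} it therefore adds $t$ to $\hb(\bK)$. So the set
of $\by$ with $\hb(\bK)=0$ meets each line parallel to $\bx$ at most once. By
Fubini's theorem it is Lebesgue null, and so has probability zero under
\eqref{eq:model}.

\paragraph{Normalization.}
For $h>0$ we have
$\sigma_u^2(\delta\bI+\bK)=(\sigma_u^2/h)(h\delta\bI+h\bK)$. Replacing $\bK$
by $h\bK$ thus only reparametrizes the model and multiplies each maximizing
$\delta$ by $h$. At corresponding maximizers the effect estimates agree, since
$\hb(h\bK;hs)=\hb(\bK;s)$.

\paragraph{Standardized coefficients.}
For fixed $s$, write $\hb(\bK;s)=\ba^T\by$ with
$\ba=\bV^{-1}\bx/(\bx^T\bV^{-1}\bx)$. Since $\hb(\bK';s)=\hb(\bK;s)$ for all
$\by$, the vector $\ba$ is the same for $\bK$ and $\bK'$. The standardized
coefficient of \citet{wang2021} is $\hb^2/(\sigma_{\by}\,\ba^T\ba)$, evaluated
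at $s=\hd$, where $\sigma_{\by}$ is a variance factor common to the two fits.
It is therefore unchanged.

\paragraph{The Wald statistic.}
At $s=\hd$, the model-based variance of $\hb(\bK)$ is
$\hat\sigma_u^2\,\ba^T\bV\ba=\hat\sigma_u^2/(\bx^T\bV^{-1}\bx)$. The two fits
share $\hb$, $\hat\sigma_u^2$ and $\ba$. Since $\ba^T\bx=1$, we have
$\ba^T\bV'\ba=\ba^T\bV\ba+c$. The variance is thus multiplied by
$1+c\,\bx^T\bV^{-1}\bx$, and the Wald statistic, which is $\hb^2$ over this
variance, is divided by the same factor.

\section{Proof of Proposition~\ref{prop:null}}
\label{app:null}

\begin{proof}
We first give a criterion for recognizing the null fit when $n=2$. Suppose
$\bK$ has distinct eigenvalues $\lambda_1,\lambda_2$, and let $t_1,t_2$ be the
coordinates of $\by$ in an orthonormal eigenbasis. The covariance
$\bS=\sigma_u^2(\delta\bI+\bK)$ has eigenvalues
$v_i=\sigma_u^2(\delta+\lambda_i)>0$, which determine $(\sigma_u^2,\delta)$.
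Up to a constant, minus twice the log-likelihood is
$\sum_i(\log v_i+t_i^2/v_i)$. If
\begin{equation}
\tr\bS=\by^T\by\qquad\text{and}\qquad\tr(\bK\bS)=\by^T\bK\by,
\label{eq:traces}
\end{equation}
then $\sum_i(v_i-t_i^2)=\sum_i\lambda_i(v_i-t_i^2)=0$, so $v_i=t_i^2$ for both
$i$. Each term $\log v_i+t_i^2/v_i$ is then at its unique minimum. Hence
\eqref{eq:traces} identifies the unique global maximizer of the likelihood.

In the example,
\[
\bK=\bZ\bZ^T=\begin{pmatrix}26&0\\0&1\end{pmatrix},\qquad
\bK'=\bK+\bx\bx^T=\begin{pmatrix}30&2\\2&2\end{pmatrix}.
\]
Each has distinct eigenvalues, and $\by^T\by=10$, $\by^T\bK\by=235$,
$\by^T\bK'\by=260$. The matrices
\[
\tfrac{8}{25}\bigl(\tfrac{17}{8}\bI+\bK\bigr)
=\begin{pmatrix}9&0\\0&1\end{pmatrix},\qquad
\tfrac14(4\bI+\bK')=\tfrac14\begin{pmatrix}34&2\\2&6\end{pmatrix}
\]
satisfy \eqref{eq:traces} for $\bK$ and $\bK'$ respectively. Therefore
$d=\hd_0(\bK)=17/8$, $\hd_0(\bK')=4$ and $\Delta=15/8$. By
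Theorem~\ref{thm:main} and \eqref{eq:gls},
\[
\hb(\bK';s)=\hb(\bK;s)
=\frac{6/(s+26)-1/(s+1)}{4/(s+26)+1/(s+1)}=\frac{s-4}{s+6}.
\]
The two estimates are $\hb(\bK;17/8)=-3/13$ and $\hb(\bK';4)=0$, so the ratio
in \eqref{eq:ratio} is $0$.

It remains to check the hypotheses with $\epsilon=1$. Since
$\bZ\bZ^T/n=\diag(13,1/2)$ and $d<12$,
\[
\frac{\smax(d)}{\smin(d)}=\frac{d+13}{d+1/2}>2.
\]
For any $M>m>0$ we have $(M+d)(m+d)/(M-m)>d$. Taking
$(M,m)=(\smax(0),\smin(0))=(2,1/13)$ gives $\gamma(\bZ)>d>\Delta$.
\end{proof}

The appendix of \citet{wang2021} departs from their main text in two
conventions. It divides both kinship matrices by $n$, and it forms
$\gamma(\bZ)$ from eigenvalues rather than their reciprocals. The example
works with either change or both. The first halves $d$ and $\Delta$ and
preserves the effect estimates. The second only changes $(M,m)$, and the
inequality $(M+d)(m+d)/(M-m)>d$ holds for all $M>m\ge0$.

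\end{document}
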